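\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\St}{\widetilde{\Sigma}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}

{\LARGE Inverses of Mat\'ern Covariances\\[4pt] on Graded Delaunay Meshes}

\vspace{16pt}

\textbf{Abstract}
\end{center}

We study the stochastic partial differential equation (SPDE)
approximation to planar Mat\'ern fields at irregular locations. The
locations are vertices, away from the boundary, of a Delaunay mesh
whose angles are bounded below and whose edges are no longer than the
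range. They may be arbitrarily clustered. For smoothness $\nu=1$, we
prove that the approximate and true inverse covariance matrices agree,
as quadratic forms, up to a factor that depends only on the angle
bound. We also bound the relative error under local refinement,
uniformly over designs. It follows that SPDE predictions with estimated
parameters are within a constant factor of optimal, provided that the
fitted range is bounded below and any relative noise level is fitted
within a constant factor. For every integer $\nu\ge2$ this guarantee
fails, even on a triangulated square grid. Finally, for $\nu=1$ and in
the fine grid limit, the approximation is less accurate for gridbox
averages than for point values at every nonzero frequency. The main
tool is a discrete regularity inequality derived from mixed areas of
Voronoi cells.

\section{Introduction}\label{introduction}

A Gaussian field $Z$ on the plane is a Mat\'ern field with variance
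$\sigma^2$, inverse range $\alpha$ and smoothness $\nu$ if its
covariance at lag $x$ is
\begin{align}
M[\,x\,] = \frac{\sigma^2}{2^{\nu-1}\Gamma(\nu)}(\alpha|x|)^\nu K_\nu(\alpha|x|),
\end{align}
with $K_\nu$ the modified Bessel function. We take the mean to be zero.
For integer $\nu$, \cite{lindgren2011explicit} replace $Z$ by a
piecewise linear field on a triangular mesh, whose vertex values have a
sparse inverse covariance matrix. This is the SPDE approximation. Its
standard case is $\nu=1$, on a Delaunay mesh built around the data
locations.

\cite{guinness2019inverses} compared the spectral densities of the two
models on a square grid. For $\nu=1$ he found that the approximation
overstates the power at high frequencies by a factor of up to about
$2.7$, however fine the grid, so the inverse is never recovered exactly.
His simulations showed biased parameter estimates, with some improvement
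when the mesh was made finer than the data. He closed with three
questions: what happens at irregular locations, whether gridbox averages
are approximated better or worse than point values, and how predictions
are affected. On the last, he suggested that predictions should remain
fairly accurate if the approximate model also supplies the parameter
estimates. We address all three questions in the plane.

Error analyses of the SPDE approach mostly bound absolute errors in the
field or its covariance function; see \cite{cox2020regularity}, the
review by \cite{lindgren2022spde}, and \cite{almeida2026mass} for the
effect of mass lumping. \cite{sanz2022finite} obtain posterior
contraction rates for noisy regression. A bound on the inverse
requires the \emph{relative} error to be controlled for every contrast,
including contrasts of nearly coincident observations, whose variances
are arbitrarily small. The closest bounds of that type that we know are
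those of \cite{stein2012difference}, who show that difference filters
give bounded condition numbers on regular grids and at irregular points
on a line. Discrete Laplacians on scattered planar points were proposed
as preconditioners by \cite{sibson1991computation} and
\cite{chen2013use}. For Vecchia's approximation, the bounds of
\cite{schafer2021sparse} depend on the ratio of the smallest spacing to
the largest gap in the design.

Our bounds do not involve that ratio, which degenerates even for
independent uniform locations. Theorem \ref{thm_equiv} shows that for
$\nu=1$ the discrepancy found on grids stays bounded on all Delaunay
meshes with a given minimum angle and edges no longer than $1/\alpha$,
away from the boundary. When all triangles have comparable size, this
can be derived from elliptic regularity and inverse estimates. That
argument loses the ratio of the largest to the smallest triangle, and
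related finite element estimates on graded meshes restrict how quickly
the size may change \citep{demlow2012best}. We use an exact geometric
identity instead. Theorem \ref{thm_refine} then bounds the relative
error under refinement, and Theorem \ref{thm_box} treats gridbox
averages. Theorems \ref{thm_pred} and \ref{thm_fail} show that the
suggestion about predictions, read as a constant-factor guarantee over
these meshes with the fitted range bounded below, is true for $\nu=1$
and false for every larger integer.

Section \ref{background} sets up the approximation. Section
\ref{matern} compares it with the Mat\'ern model, Section
\ref{prediction} treats prediction, and Section \ref{discussion}
discusses limitations. Proofs are in the appendices.

\section{Background}\label{background}

Let $D$ be a simple polygon with a conforming triangulation. Denote the
vertices by $x_i$, the piecewise linear hat functions by $\phi_i$, and
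the diameter of a triangle $T$ by $h_T$. A vector $u$ of vertex values
defines the function $u_h=\sum_iu_i\phi_i$. The lumped mass matrix and
the stiffness matrix are
\begin{align}
C=\mathrm{diag}(c_i),\quad c_i=\int_D\phi_i,\qquad
G_{ij}=\int_D\nabla\phi_i\cdot\nabla\phi_j .
\end{align}
With $L=\alpha^2C+G$, the SPDE approximation of
\cite{lindgren2011explicit} has precision matrix proportional to
$L(C^{-1}L)^\nu$. For $\nu=1$ its covariance matrix is
\begin{align}\label{spde_cov}
m\,L^{-1}CL^{-1},\qquad m=4\pi\sigma^2\alpha^2,
\end{align}
while $Z$ has covariance operator $m(\alpha^2-\nabla^2)^{-2}$ on
$\R^2$. For a set $X$ of vertices, $\Sigma$ denotes the Mat\'ern
covariance matrix on $X$, and $\St$ the corresponding submatrix of
\eqref{spde_cov}. Inequalities between symmetric matrices are in the
sense of quadratic forms.

The mesh is \emph{Delaunay} if the two angles opposite each interior
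edge sum to at most $\pi$. Equivalently, $G_{ij}\le0$ for every interior
edge $x_ix_j$. We call the mesh \emph{$\theta$-good} if it is Delaunay,
all its angles are at least $\theta>0$, and $h_T\le1/\alpha$ for all
$T$. There is no lower bound on $h_T$, and triangle sizes may shrink
geometrically toward any number of points. Delaunay refinement
\citep{ruppert1995delaunay} places any finite subset of a square among
the vertices of such a mesh, with $\theta=20^\circ$. To keep away from
boundary effects we work in
\begin{align}
D_R=\{x\in D:\ \alpha\,\dist(x,\partial D)\ge R\}.
\end{align}

\section{Mat\'ern Covariances and SPDE Approximations}\label{matern}

\subsection{Irregular Locations, $\nu=1$}

Our first theorem allows every vertex in $D_4$ to be a data location.

\begin{theorem}\label{thm_equiv}
Let $\nu=1$. For each $\theta>0$ there is a constant $B$, depending only
on $\theta$, such that for every $\theta$-good mesh and every set $X$ of
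vertices in $D_4$,
\begin{align*}
B^{-1}\Sigma^{-1}\le\St^{-1}\le B\,\Sigma^{-1}.
\end{align*}
\end{theorem}

Equivalently, every linear combination of the observations has the
correct variance up to the factor $B$. The same bound therefore holds
after a common nugget is added to both models.

The difficulty is that the Mat\'ern precision controls all second
derivatives, whereas the SPDE precision sees only one second difference
$(Gu)_i$ per vertex. In the continuum, the Laplacian controls the whole
Hessian because the determinant of the Hessian integrates to zero
\citep[cf.][]{grisvard1985elliptic}. The next result is a discrete
version that needs no grading condition. Let $g_T$ be the gradient of
$u_h$ on $T$, and let $\theta_{T,i}$ be the angle of $T$ at $x_i$. The
circumcenters of the triangles around an interior vertex $x_i$ form a
convex polygon, its Voronoi cell. Let $v_i$ be its area and
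$\gamma_i=4\pi v_i/(\text{perimeter})^2$ its isoperimetric quotient.

\begin{proposition}\label{prop_key}
On any Delaunay mesh, suppose that $u_h$ vanishes on all triangles that
touch $\partial D$. There are vectors $p_i\in\R^2$, with $p_i=0$ when
$u_h$ vanishes around $x_i$, such that
\begin{align*}
\sum_i\sum_{T\ni x_i}\theta_{T,i}\,|g_T-p_i|^2
\le\frac{8}{\min_i\gamma_i}\sum_i\frac{(Gu)_i^2}{v_i},
\end{align*}
where $i$ runs over the interior vertices.
\end{proposition}

The gradients $g_T$ around a vertex also form a polygon. The signed
areas of these polygons sum to zero, and the mixed area of each with its
Voronoi cell is $-(Gu)_i/2$. A quantitative form of Minkowski's
inequality for mixed areas then gives the result. The geometric
ingredients are classical. Gradient polygons are used by
\cite{oliker1988numerical} for the Monge--Amp\`ere equation, mixed areas
are used by \cite{bobenko2010curvature} to define discrete curvatures,
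and the Fourier treatment of area goes back to
\cite{hurwitz1902applications}.

Some condition on the shapes of the triangles is needed. Take
$\alpha=m=1$ and an infinite grid with spacings $\delta$ and $1$, cut by
parallel diagonals. If $S_1$ and $S_2$ are the two second difference
quotients, the SPDE field is $\delta^{-1/2}(I-S_1-S_2)^{-1}$ applied to
white noise. Its second difference $\delta^2S_1u$ thus has variance at
most $\delta^3$, while the Mat\'ern variance is of order $\delta^2$.

\subsection{Refined Meshes, $\nu=1$}

When the mesh is finer than the data, the factor $B$ can be brought
close to one. Resolution need only be measured against the local spacing
of the data. Let $\rho(x)$ be the smaller of $1/\alpha$ and the distance
from $x$ to the second nearest point of $X$, and put
\begin{align}
\rho_T=\min_{x\in T}\rho(x),\qquad d_T=h_T+\dist(T,X).
\end{align}

\begin{theorem}\label{thm_refine}
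Let $\nu=1$, let $X$ be a set of vertices of a $\theta$-good mesh lying
in $D_R$ with $R\ge8$, and let $0<\eps\le1/20$. Suppose that either
\begin{enumerate}
\item[(a)] $h_T\le\eps\rho_T$ for all $T$, and $\eta=\eps$; or
\item[(b)] $h_T\le\eps\min\{\rho_T,\ \rho_T^{1/3}d_T^{2/3}\}$ for all
$T$, and $\eta=\eps^2$.
\end{enumerate}
Then, with $B$ depending only on $\theta$,
\begin{align*}
(1-\delta)\Sigma\le\St\le(1+\delta)\Sigma,\qquad
\delta=B\,(\eta+2^{-R/2}).
\end{align*}
\end{theorem}

A $\theta$-good mesh has on the order of $\int_Dh_T^{-2}$ vertices.
Since $|x|^{-4/3}$ is locally integrable, meshes that attain the bounds
in (a) or (b) up to constant factors have
$O(\eps^{-2}\int_D\rho^{-2})$ vertices in both cases. Grading toward the
observations thus squares the discretization term at no cost in order of
size. For $n$ locations with smallest spacing $q\le1/\alpha$,
$\int_D\rho^{-2}$ is $O(\alpha^2|D|+n\log\{2/(\alpha q)\})$.

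Suppose that $\delta\le1/2$ and $\alpha$ is held fixed. Then for every
data vector, the SPDE and exact maximum likelihood estimates of
$\sigma^2$ have ratio between $(1+\delta)^{-1}$ and $(1-\delta)^{-1}$.
Kriging variances within $X$ are correct up to the factors $1\pm\delta$.
By the bound of \cite{cleveland1971projection} for projections in an
equivalent inner product, the SPDE kriging weights inflate the mean
squared error by at most $(1-\delta^2)^{-1}$.

\subsection{Gridbox Averages, $\nu=1$}

Consider now the infinite square grid of spacing $\Delta$, with the
stationary SPDE approximation studied by \cite{guinness2019inverses}.
Its values can be read either as point values of $Z$ or as averages of
$Z$ over the gridboxes. Measure frequency in radians per grid step, so
that $\omega\in[-\pi,\pi]^2$, and put
$\lambda=4\sin^2(\omega_1/2)+4\sin^2(\omega_2/2)$. By the aliasing
formula, as $\alpha\Delta\to0$ with $\omega\ne0$ fixed, the true
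spectral density divided by the SPDE spectral density tends to
\begin{align}
r_{\rm pt}(\omega)=\sum_{k\in\Z^2}\frac{\lambda^2}{|\omega+2\pi k|^4},
\qquad
r_{\rm box}(\omega)=\sum_{k\in\Z^2}\frac{\lambda^2}{|\omega+2\pi k|^4}
\prod_{j=1}^2\mathrm{sinc}^2\Big(\frac{\omega_j}{2}+\pi k_j\Big)
\end{align}
in the two cases, where $\mathrm{sinc}\,t=\sin(t)/t$.

\begin{theorem}\label{thm_box}
For every nonzero $\omega\in[-\pi,\pi]^2$,
\begin{align*}
r_{\rm box}(\omega)<r_{\rm pt}(\omega),\qquad
1/3\le r_{\rm pt}(\omega)\le1 .
\end{align*}
Moreover $r_{\rm box}(\omega)\to1$ as $\omega\to0$,
$r_{\rm box}(\pi,0)=2/15$, and $r_{\rm box}(\pi,\pi)<1/9$.
\end{theorem}

The approximation is therefore worse for averages at every nonzero
frequency. The excess power of $2.69$ and $1.35$ found by
\cite{guinness2019inverses} at $(\pi,0)$ and $(\pi,\pi)$ becomes $7.5$
and more than $9$. Rescaling the variance does not close the gap, since
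$\sup r/\inf r$ is at most $3$ for points and exceeds $9$ for averages.

\section{Prediction Results}\label{prediction}

\subsection{Estimated Parameters, $\nu=1$}

Suppose that we observe $Y_k=Z(x_k)+e_k$ at distinct vertices
$x_1,\ldots,x_n$, $n\ge1$. The errors are independent $N(0,m\kappa)$
variables, independent of $Z$, and $\kappa=0$ is allowed. Given
estimates $\widehat\alpha$ and $\widehat\kappa$, let $\widehat Z(x)$ be
the conditional mean of $u_h(x)$ given $Y$ in the fitted SPDE model. Let
$\widehat s^{\,2}(x)$ be the conditional variance in that model when $m$
is estimated by maximizing the SPDE likelihood. Our benchmark is
$\Var\{Z(x)\mid Y\}$, the error of the best predictor under the true
model with all parameters known.

\begin{theorem}\label{thm_pred}
Let $\nu=1$, let the mesh be $\theta$-good, and let
$x_1,\ldots,x_n\in D_4$. Fix $A\ge2$ with $\alpha^2\kappa\le A$. Let
$\widehat\alpha\in(0,A\alpha]$ and
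$\widehat\kappa\in[\kappa/A,A\kappa]$ be arbitrary measurable functions
of $Y$. There is a constant $B$, depending only on $\theta$, $A$ and the
rescaled domain $\alpha D$, such that for every $x\in D_5$,
\begin{align*}
E\{\widehat Z(x)-Z(x)\}^2\le B\,\Var\{Z(x)\mid Y\}.
\end{align*}
In addition, there are chi-squared variables $\chi^2_{n-1}$ and
$\chi^2_n$ such that, at all vertices $x\in D_5$,
\begin{align*}
\frac{\chi^2_{n-1}}{Bn}\,\Var\{Z(x)\mid Y\}\le\widehat s^{\,2}(x)
\le\frac{B\chi^2_n}{n}\,\Var\{Z(x)\mid Y\}.
\end{align*}
\end{theorem}

The first bound holds at each point separately, whether it lies inside a
tight cluster or in a large gap, and whether or not it is a vertex. The
estimates need not be consistent. In particular, the range may be
overestimated by any amount, which is the direction of the bias reported
by \cite{guinness2019inverses}.

\subsection{Estimated Parameters, $\nu\ge2$}

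Let $D$ be a fixed square, tiled by a grid with vertices $h(j_1,j_2)$.
Cut each gridbox along the diagonal that joins its two corners with
$j_1+j_2$ even. This mesh is $45^\circ$-good for small $h$.

\begin{theorem}\label{thm_fail}
Let $\nu\ge2$ be an integer. On the mesh just described, let $x_0$ be a
vertex in $D_5$, and observe $Z$ without noise at all other vertices in
$D_4$. Let $\widehat Z(x_0)$ be the SPDE prediction with the true $\nu$,
no nugget, and any estimate $\widehat\alpha\in(0,A\alpha]$, including
$\widehat\alpha=\alpha$. There is $c>0$ such that, for all small $h$,
\begin{align*}
\frac{E\{\widehat Z(x_0)-Z(x_0)\}^2}{\Var\{Z(x_0)\mid Y\}}\ge
\begin{cases}c\log(1/h),&\nu=2,\\ c\,h^{4-2\nu},&\nu\ge3.\end{cases}
\end{align*}
\end{theorem}

The two cases differ because the discrete Laplacian $-C^{-1}G$ is exact
for linear functions at the interior vertices of every mesh, but need
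not be exact for quadratics. Linear functions are enough when $\nu=1$.

\section{Discussion}\label{discussion}

For $\nu=1$ in the plane, the usual criteria for a good mesh are enough
to control the inverse covariance matrix and the predictions, however
unevenly the data are spread. For smoother fields the same criteria are
not enough. When a more accurate likelihood is wanted, Theorem
\ref{thm_refine} suggests placing the smallest triangles at the
observations.

We have not computed the constants in Theorems \ref{thm_equiv},
\ref{thm_refine} and \ref{thm_pred}, and we do not claim that the rates
in Theorem \ref{thm_refine} are optimal. The observations are required
to be at vertices. The Delaunay condition enters only through the
Voronoi cells in Proposition \ref{prop_key}, and we do not know whether
Theorem \ref{thm_equiv} holds without it. The proof of the proposition
is planar, and graded meshes in three dimensions are not covered.

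\appendix

\section{Extended Background}\label{app_background}

In the appendices, $a\lesssim b$ means $a\le Bb$ with $B$ depending only
on $\theta$, unless stated otherwise, and $a\asymp b$ means that both
$a\lesssim b$ and $b\lesssim a$. Unlabelled norms of functions are $L^2$
norms, $\partial^k$ denotes the array of derivatives of order $k$, and
$\|u\|_C^2=u^TCu$. By rescaling space and the field we take
$\alpha=m=1$, so that $h_T\le1$. Put
\begin{align}
\|u\|_Q^2=u^TLC^{-1}Lu=\|u\|_C^2+2u^TGu+\sum_i(Gu)_i^2/c_i .
\end{align}
For $\nu=1$, the minimum norm characterization of inverse covariance
matrices reads
\begin{align}\label{variational}
f^T\Sigma^{-1}f=\min_{F|_X=f}\|(1-\nabla^2)F\|^2,\qquad
f^T\St^{-1}f=\min_{u|_X=f}\|u\|_Q^2 .
\end{align}
Here $F$ ranges over $H^2(\R^2)$, and
$\|(1-\nabla^2)F\|\asymp\|F\|+\|\partial^2F\|\asymp\|F\|_{H^2}$.

We use some standard consequences of the angle bound
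\citep[see][]{brenner2008mathematical}. A bounded number of triangles
meet at $x_i$, and their diameters are all comparable to one number
$h_i$. Also $c_i\asymp h_i^2$, $|\nabla\phi_i|\lesssim1/h_i$,
$|G_{ij}|\lesssim1$ and $\|u\|_C\asymp\|u_h\|$. If $F_T$ is the affine
interpolant of $F$ at the vertices of $T$, then
\begin{align}\label{interp}
\|\partial^k(F-F_T)\|_{L^2(U)}\lesssim
h_T^{2-k}\|\partial^2F\|_{L^2(U)},\qquad k=0,1,2,
\end{align}
where $U$ is $T$ or a disc of radius $2h_T$ centered in $T$. Lumping
replaces $u_hz_h$ by its interpolant, so
\begin{align}\label{lumping}
\Big|u^TCz-\int u_hz_h\Big|\lesssim
\sum_Th_T^2\int_T|\nabla u_h|\,|\nabla z_h| .
\end{align}
If $T\subset D_4$ and $x_j$ is not a vertex of $T$, then
\begin{align}\label{separation}
\dist(x_j,T)\gtrsim h_T .
\end{align}
Indeed, the three hat functions of $T$ have a sum that is one on $T$,
zero at $x_j$, and has gradient $\lesssim1/h_T$.

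For an interior edge $e$ shared by $T$ and $T'$, let $s_e(u)$ be the sum
of the two normal derivatives of $u_h$, each taken pointing away from
$e$. Then $|s_e(u)|=|g_T-g_{T'}|$. Integration by parts on each triangle
gives
\begin{align}\label{parts}
\int\nabla u_h\cdot\nabla\psi=-\sum_es_e(u)\int_e\psi,
\qquad
(Gu)_i=-\frac12\sum_{e\ni x_i}|e|\,s_e(u),
\end{align}
for $\psi\in W^{1,1}_0(D)$ and for interior vertices $x_i$. In
particular, the interior rows of $G$ annihilate affine functions.

\begin{proof}[Proof of Proposition \ref{prop_key}]
For Lipschitz $2\pi$-periodic functions, define the mixed area
\begin{align*}
\Ar(H,V)=\frac12\int_0^{2\pi}(HV-H'V')
=\pi\sum_{k\in\Z}(1-k^2)\widehat H_k\overline{\widehat V_k},
\end{align*}
where $\widehat H_k=(2\pi)^{-1}\int H(t)e^{-ikt}dt$.

Fix an interior vertex $x_i$. Let $H_i(t)$ be the one-sided derivative
of $u_h$ at $x_i$ in the direction $n(t)=(\cos t,\sin t)$. When $n(t)$
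points into $T$, we have $H_i=g_T\cdot n$ and $H_i'=g_T\cdot n'$. If the
edge $e=x_ix_j$ has direction $t_e$, it follows that
\begin{align*}
H_i(t_e)=\frac{u_j-u_i}{|e|},\qquad
H_i+H_i''=\sum_{e\ni x_i}s_e(u)\,\delta_{t_e},
\end{align*}
with $\delta_t$ a point mass. Integrating by parts, for any $V$,
\begin{align}\label{area_edges}
\Ar(H_i,V)=\frac12\sum_{e\ni x_i}s_e(u)V(t_e).
\end{align}
Take $V=H_i$. The edge $x_ix_j$ contributes $s_e(u)(u_j-u_i)/(2|e|)$ at
$x_i$ and the opposite amount at $x_j$. Edges with an endpoint on
$\partial D$ contribute nothing. Hence
\begin{align}\label{area_zero}
\sum_i\Ar(H_i,H_i)=0 .
\end{align}

Next let $V_i$ be the function $H_i$ obtained from the vertex values
$q_j=|x_j-x_i|^2/2$. Then $V_i(t_e)=|e|/2$, so \eqref{parts} and
\eqref{area_edges} give, for every $u$,
\begin{align}\label{area_laplace}
\Ar(H_i,V_i)=-\tfrac12(Gu)_i .
\end{align}
By symmetry of $\Ar$, the left side also equals
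$\frac12\sum_es_e(q)(u_j-u_i)/|e|$. Comparing coefficients of $u_j$
gives $s_e(q)=-|e|G_{ij}$, which is nonnegative by the Delaunay
condition. So $V_i+V_i''\ge0$, and $V_i$ is the support function of the
convex polygon whose vertices are the gradients of $q_h$. The gradient
of $q_h$ on $T$ is the circumcenter of $T$ minus $x_i$, so this polygon
is the Voronoi cell, translated by $-x_i$. Its area is
$v_i=\Ar(V_i,V_i)$ and its perimeter is $\int V_i$. Each $n(t)$ is a
nonnegative combination of two adjacent edge directions, with
coefficients summing to at least one. Therefore
\begin{align}\label{cell}
\tfrac12\min_{e\ni x_i}|e|\le V_i(t)\le
\max_{T\ni x_i}\,(\text{circumradius of }T),
\end{align}
and in particular $v_i>0$.

Now separate the positive and negative parts of $\Ar$. Put
\begin{align*}
a_i=\sqrt\pi\,\widehat H_{i,0},\qquad
y_i^2=\pi\sum_{|k|\ge2}(k^2-1)|\widehat H_{i,k}|^2,\quad y_i\ge0,
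\end{align*}
and define $b_i$ and $z_i$ from $V_i$ in the same way. Then
$\Ar(H_i,H_i)=a_i^2-y_i^2$ and $v_i=b_i^2-z_i^2=\gamma_ib_i^2$, so
$0<\gamma_i\le1$. By \eqref{area_laplace} and the Cauchy--Schwarz
inequality, $|a_i|b_i\le\frac12|(Gu)_i|+y_iz_i$, that is,
\begin{align*}
|a_i|\le\frac{|(Gu)_i|}{2b_i}+\sqrt{1-\gamma_i}\;y_i .
\end{align*}
Square this, using
$(x+y)^2\le(1+2/\gamma_i)x^2+(1+\gamma_i/2)y^2$. Since
$1+2/\gamma_i\le3/\gamma_i$ and
$(1+\gamma_i/2)(1-\gamma_i)\le1-\gamma_i/2$, we obtain
\begin{align*}
\Ar(H_i,H_i)\le\frac34\,\frac{(Gu)_i^2}{v_i}-\frac{\gamma_i}{2}\,y_i^2 .
\end{align*}
Summing over $i$ and using \eqref{area_zero},
\begin{align}\label{two_sums}
\sum_i\gamma_iy_i^2\le\frac32\sum_i\frac{(Gu)_i^2}{v_i},
\qquad \sum_ia_i^2=\sum_iy_i^2 .
\end{align}

Finally, let $p_i\cdot n(t)$ be the part of $H_i$ with $|k|=1$, and put
$J=H_i-p_i\cdot n$. Then $J^2+J'^2=|g_T-p_i|^2$ on the directions that
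point into $T$. Since $k^2+1\le\frac53(k^2-1)$ for $|k|\ge2$,
\begin{align*}
\sum_{T\ni x_i}\theta_{T,i}|g_T-p_i|^2=\int_0^{2\pi}(J^2+J'^2)
\le2a_i^2+\frac{10}{3}y_i^2 .
\end{align*}
Summing and applying \eqref{two_sums} gives the constant
$\frac{16}{3}\cdot\frac32=8$.
\end{proof}

Fix a smooth function $\chi$ that equals one on $D_4$ and zero outside
$D_3$, with derivatives of order at most two bounded by an absolute
constant.

\begin{lemma}\label{lem_extend}
On a $\theta$-good mesh, for every vector $u$,
\begin{enumerate}
\item[(i)] $\sum_es_e(u)^2\lesssim\|u\|_Q^2$, where the sum is over the
edges whose two triangles lie in $D_4$;
\item[(ii)] there is $F\in H^2(\R^2)$ with $F(x_i)=u_i$ for all
$x_i\in D_4$ and $\|F\|_{H^2}\lesssim\|u\|_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\chi_i=\chi(x_i)$ and $u_i'=\chi_iu_i$. The rows of $G$ sum to
zero, so
\begin{align*}
(Gu')_i=\chi_i(Gu)_i+u_i(G\chi)_i+\sum_jG_{ij}(\chi_j-\chi_i)(u_j-u_i).
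\end{align*}
At interior vertices $|(G\chi)_i|\lesssim h_i^2$, by Taylor's theorem.
For neighbors, $|\chi_j-\chi_i|\lesssim h_i$, and the sum of
$(u_j-u_i)^2$ over edges is $\lesssim u^TGu$. Hence
$\sum_i(Gu')_i^2/h_i^2\lesssim\|u\|_Q^2$. By \eqref{cell} and the angle
bound, $v_i\asymp h_i^2$ and $\gamma_i\gtrsim1$. Proposition
\ref{prop_key}, applied to $u'$ and its gradients $g_T$, gives
\begin{align}\label{grad_osc}
\sum_i\sum_{T\ni x_i}|g_T-p_i|^2\lesssim\|u\|_Q^2 .
\end{align}
Part (i) follows because $u'=u$ on $D_4$.

For (ii), and for each interior vertex, mollify the indicator of
$\{\phi_i>1/4\}$ at a small fixed multiple of $h_i$. This gives a smooth
$\beta_i\ge0$ that equals one where $\phi_i\ge1/3$, vanishes where
$\phi_i\le1/6$, and satisfies $|\partial^k\beta_i|\lesssim h_i^{-k}$ for
$k\le2$. On triangles that do not touch $\partial D$ we have
$\sum_j\beta_j\ge1$. On those triangles put
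$\psi_i=\beta_i/\sum_j\beta_j$ and
\begin{align*}
F(x)=\sum_i\psi_i(x)\{u_i'+p_i\cdot(x-x_i)\}.
\end{align*}
Terms with $x_i\notin D_2$ vanish, so $F$ extends by zero to a smooth
function on $\R^2$. It satisfies $F(x_i)=u_i'$. On a triangle $T$,
\begin{align*}
F-u_h'=\sum_{x_i\in T}\psi_i(x)\,(p_i-g_T)\cdot(x-x_i),
\end{align*}
and therefore
\begin{align*}
h_T^{-4}\|F-u'_h\|^2_{L^2(T)}+\|\partial^2F\|^2_{L^2(T)}
\lesssim\sum_{x_i\in T}|p_i-g_T|^2 .
\end{align*}
Sum over $T$, and use \eqref{grad_osc}, $h_T\le1$ and
$\|u_h'\|\lesssim\|u\|_C$.
\end{proof}

\section{Proofs for Mat\'ern Model}\label{proofs}

\begin{proof}[Proof of Theorem \ref{thm_equiv}]
Lemma \ref{lem_extend}(ii) and \eqref{variational} give
$\Sigma^{-1}\lesssim\St^{-1}$.

For the reverse inequality, take $F_0\in H^2(\R^2)$, and put $F=\chi F_0$
and $u_i=F(x_i)$. Then $u=F_0$ on $X$, and \eqref{interp} gives
$\|u\|_C^2+u^TGu\lesssim\|F\|_{H^2}^2$. By \eqref{interp} and the trace
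inequality, for each edge $e$ of a triangle $T$,
\begin{align*}
|e|^{-1}\|\nabla F-g_T\|^2_{L^2(e)}\lesssim\|\partial^2F\|^2_{L^2(T)} .
\end{align*}
The trace of $\nabla F$ is the same from both sides of $e$, so
$\sum_es_e(u)^2\lesssim\|\partial^2F\|^2$. At boundary vertices
$(Gu)_i=0$, so \eqref{parts} yields
$\sum_i(Gu)_i^2/c_i\lesssim\|\partial^2F\|^2$. Thus
$\|u\|_Q\lesssim\|F_0\|_{H^2}$, and \eqref{variational} completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_refine}]
Let $\mu$ be a vector supported on $X$. Let $w\in L^2(\R^2)$ solve
$(1-\nabla^2)w=\sum_i\mu_i\delta_{x_i}$, and let $u=L^{-1}\mu$. Then
\begin{align*}
\mu^T\Sigma\mu=\|w\|^2,\qquad\mu^T\St\mu=\|u\|_C^2 .
\end{align*}
Normalize so that $\|w\|=1$, and write $r(x)=\dist(x,X)$. We compare
both $w$ and $u$ with an interpolant of a truncation of $w$.

\emph{Step 1: truncation.} For $t>0$, let
$\zeta=\min\{1,(r-t)_+\}$. Testing the equation with $\zeta^2w$ gives
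\begin{align*}
\int|\nabla(\zeta w)|^2+\int\zeta^2w^2=\int|\nabla\zeta|^2w^2
\le\int_{t<r\le t+1}w^2 .
\end{align*}
So $\int_{r>t}w^2$ is at least halved when $t$ increases by one, and
$\|w\|_{H^1(\{r>t\})}\lesssim2^{-t/2}$ for $t\ge2$. Let $W$ be $w$ times
a smooth cutoff, with bounded derivatives, that equals one on $D_6$ and
zero outside $D_5$. Since $r>R-6$ outside $D_6$,
\begin{align}\label{truncation}
(1-\nabla^2)W=\sum_i\mu_i\delta_{x_i}+f,\qquad
\|f\|+\|W-w\|\lesssim2^{-R/2}.
\end{align}

\emph{Step 2: interpolation.} Put $\bar w_j=W(x_j)$ for $x_j\notin X$.
For $x_i\in X$, let $\bar w_i$ be the value of $W$ at any neighboring
vertex. No such neighbor is in $X$, because $h_T\le\rho_T/20$. Let
$\bar g_T$ be the gradient of $\bar w_h$ on $T$, and put
\begin{align*}
E_T=\|W-\bar w_h\|_{L^2(T)}+\int_{\partial T}|W-\bar w_h| .
\end{align*}
We claim that
\begin{align}\label{claim}
\sum_TE_T^2\lesssim\eta^2,\qquad
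\sum_Th_T^6|\bar g_T|^2\lesssim\eta^2,\qquad
\sum_Th_T^4|\bar g_T|^2\lesssim\eta .
\end{align}
If $T$ has no vertex in $X$, Taylor's theorem gives
\begin{align}\label{taylor}
E_T\lesssim h_T^3\sup_T|\partial^2W|,\qquad
|\bar g_T|\lesssim\sup_T|\partial W| .
\end{align}
The function $\rho$ is 1-Lipschitz and at most one. For $x_i\in X$ put
$\rho_i=\rho(x_i)$. The open discs $U_i$ of radius $\rho_i/2$ about the
$x_i$ are disjoint. Call $T$ \emph{near} $x_i$ if
$\dist(x_i,T)\le\rho_i/8$, and \emph{far} if it is near no point of $X$.

Let $T$ be far and $x\in T$. If $x_i$ is the point of $X$ nearest to
$x$, then $\rho(x)\le\rho_i+r(x)\le9r(x)$. So $(1-\nabla^2)w=0$ on the
disc of radius $\rho(x)/10$ about $x$, and the concentric disc of half
that radius contains $T$. Interior estimates for this equation give, for
$k\le2$,
\begin{align*}
\sup_T|\partial^kW|\lesssim\rho(x)^{-k}N(x),\qquad
N(x)^2=\rho(x)^{-2}\int_{|y-x|<\rho(x)/10}w(y)^2dy .
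\end{align*}
Since $\rho(y)\asymp\rho(x)$ in the integral, Fubini's theorem gives
$\int N^2\lesssim1$. By \eqref{taylor}, the far triangles contribute at
most constant multiples of $\eps^4$, $\eps^4$ and $\eps^2$ to the three
sums in \eqref{claim}.

For the near triangles, put $m_i=\|w\|_{L^2(U_i)}/\rho_i$, so that
$\sum_im_i^2\rho_i^2\le1$. Testing the equation with a bump function in
$U_i$ shows that $|\mu_i|\lesssim m_i$. On $U_i$, where $r=|x-x_i|$, the
Dirichlet Green function of $1-\nabla^2$ with pole $x_i$ is
\begin{align*}
\Phi_i=\frac1{2\pi}\Big\{K_0(r)-\frac{K_0(\rho_i/2)}{I_0(\rho_i/2)}I_0(r)\Big\}.
\end{align*}
It satisfies $0\le\Phi_i\lesssim\log(\rho_i/r)$ and
$|\partial^k\Phi_i|\lesssim r^{-k}$ for $k=1,2$. The difference
$w-\mu_i\Phi_i$ solves the homogeneous equation in $U_i$ and has norm
$\lesssim m_i\rho_i$ there. Interior estimates now give
\begin{align}\label{near}
|\partial^kw|\lesssim m_ir^{-k}\qquad(k=1,2,\quad 0<|x-x_i|\le\rho_i/4).
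\end{align}
A triangle near $x_i$ has $h_T\le\rho_T/20<\rho_i/8$, so it lies within
$\rho_i/4$ of $x_i$, where $W=w$. For such a triangle,
\begin{align}\label{near_T}
E_T\lesssim m_ih_T(h_T/d_T)^2,\qquad|\bar g_T|\lesssim m_i/d_T .
\end{align}
If $x_i\notin T$, this follows from \eqref{separation}, \eqref{taylor}
and \eqref{near}. If $x_i\in T$, then $d_T=h_T$. Integrating
\eqref{near} along an arc and a radius gives
$|w-\bar w_i|\lesssim m_i\{1+\log(h_T/r)\}$ on $T$, and \eqref{near_T}
follows again.

Since $d_T\le1$, the triangles near $x_i$ contribute
$\lesssim m_i^2\int(h_T/d_T)^4$ to each of the first two sums in
\eqref{claim}, and $\lesssim m_i^2\int(h_T/d_T)^2$ to the third. The
integrals are over the union of these triangles. On $T$ we have
$d_T\ge\max(r,h_T)$, so
\begin{align*}
h_T/d_T\lesssim\min(1,\eps\rho_i/r)\ \text{ in case (a)},\qquad
h_T/d_T\lesssim\eps(\rho_i/r)^{1/3}\ \text{ in case (b)}.
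\end{align*}
The two integrals are thus $\lesssim\eps^2\rho_i^2$ and
$\lesssim\eps^2\log(1/\eps)\rho_i^2$ in case (a). They are
$\lesssim\eps^4\rho_i^2$ and $\lesssim\eps^2\rho_i^2$ in case (b).
Summing over $i$ proves \eqref{claim}.

\emph{Step 3: stability.} The function $W$ belongs to $W^{1,1}$ and has
compact support in the interior of $D$. So \eqref{truncation} can be
tested with any $z_h$, which gives
\begin{align*}
z^TL(\bar w-u)={}&\int\nabla z_h\cdot\nabla(\bar w_h-W)
+\int z_h(\bar w_h-W)\\
&+\Big(z^TC\bar w-\int z_h\bar w_h\Big)+\int z_hf .
\end{align*}
By \eqref{parts}, the first term is $-\sum_es_e(z)\int_e(\bar w_h-W)$.
Only edges that meet $D_5$ contribute, and their triangles lie in $D_4$.
By Lemma \ref{lem_extend}(i) and \eqref{claim}, this term is
$\lesssim\eta\|z\|_Q$ in absolute value. The second and third terms obey
the same bound by \eqref{claim} and \eqref{lumping}. The last is
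$\lesssim2^{-R/2}\|z\|_Q$. Choose $z=L^{-1}C(\bar w-u)$, for which
$\|z\|_Q=\|\bar w-u\|_C$ and the left side is $\|\bar w-u\|_C^2$. Then
\begin{align*}
\|\bar w-u\|_C\lesssim\eta+2^{-R/2}.
\end{align*}
Finally, \eqref{lumping}, \eqref{truncation} and \eqref{claim} give
$\big|\|\bar w\|_C^2-\|\bar w_h\|^2\big|\lesssim\eta$ and
$\|\bar w_h-w\|\lesssim\eta+2^{-R/2}$. Hence
$\big|\|u\|_C^2-1\big|\lesssim\eta+2^{-R/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_box}]
The product of sinc factors is at most one, and is less than one for
$k=0$. So $r_{\rm box}<r_{\rm pt}$.

To bound $r_{\rm pt}$, we may assume $0<\omega_2\le\omega_1\le\pi$, by
symmetry and continuity. Put $\lambda_j=4\sin^2(\omega_j/2)$,
$s=\lambda_1/\lambda\ge1/2$, and, for $k,l\in\Z$,
\begin{align*}
a_k=(\omega_1+2\pi k)^2,\quad b_l=(\omega_2+2\pi l)^2,\quad
p_k=\lambda_1/a_k,\quad q_l=\lambda_2/b_l .
\end{align*}
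The partial fraction expansion of $\csc^2$ and its second derivative
give $\sum p_k=\sum q_l=1$ and $\sum p_k^2=1-\lambda_1/6$. We have
$r_{\rm pt}=\sum_{k,l}t_{kl}^2$, where
\begin{align*}
t_{kl}=\frac{\lambda}{a_k+b_l}=\Big(\frac s{p_k}+\frac{1-s}{q_l}\Big)^{-1}
\end{align*}
is a weighted harmonic mean. Since $q_0\ge p_0\ge p_k$, we have
$t_{k0}\ge p_k$, and so $r_{\rm pt}\ge1-\lambda_1/6\ge1/3$.

For the upper bound, put
$\beta=\sum_{l\ne0}b_l^{-1}=\lambda_2^{-1}-\omega_2^{-2}$, so that
$q_0=1-\lambda_2\beta$. The function $\csc^2t-t^{-2}$ has nonnegative
Taylor coefficients, so $\beta\le1/4-\pi^{-2}<1/6$. The inequalities
between harmonic, geometric and arithmetic means give
\begin{align*}
t_{k0}^2\le(p_k^2)^{2s-1}(p_kq_0)^{2-2s}\le(2s-1)p_k^2+(2-2s)p_kq_0 .
\end{align*}
Summing over $k$,
\begin{align*}
\sum_kt_{k0}^2\le1-(2s-1)\frac{\lambda_1}{6}-(2-2s)\lambda_2\beta
\le1-\beta\lambda(4s^2-5s+2).
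\end{align*}
For $l\neq0$ we use $(a_k+b_l)^2\ge4a_kb_l$, which bounds the sum of the
remaining terms by $\lambda^2\beta/(4\lambda_1)=\beta\lambda/(4s)$.
Since $4s(4s^2-5s+2)-1=(2s-1)^2(4s-1)\ge0$, we conclude that
$r_{\rm pt}\le1$.

As $\omega\to0$, the $k=0$ term of $r_{\rm box}$ tends to one, and hence
so does $r_{\rm box}$. With $j$ and $l$ running over the odd integers,
\begin{align*}
r_{\rm box}(\pi,0)&=\frac{64}{\pi^6}\sum_jj^{-6}=\frac2{15},\\
r_{\rm box}(\pi,\pi)&=\frac{1024}{\pi^8}\sum_{j,l}
\frac1{j^2l^2(j^2+l^2)^2}
<\frac{256}{\pi^8}\Big(\sum_jj^{-4}\Big)^2=\frac19 . \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_pred}]
In this proof constants may also depend on $A$ and $D$. Let
$\xi=(u,\epsilon)$ collect the vertex values and $n$ standardized
errors. Let $O\xi=(u_k+\sqrt\kappa\,\epsilon_k)_{k\le n}$ be the
observations and $\mathcal N$ the kernel of $O$. Up to a scalar, the
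fitted precision of $\xi$ is the form
\begin{align*}
P_{t,s}[\xi]=t^2\|u\|_C^2+2t\,u^TGu+u^TGC^{-1}Gu+s|\epsilon|^2
\end{align*}
at $t=\widehat\alpha^2$ and $s=\kappa/\widehat\kappa$, with $s=1$ if
$\kappa=0$. We let $(t,s)$ range over $\Theta=[0,A^2]\times[1/A,A]$, and
use $P_*=P_{1,1}$ as the inner product on the vectors $\xi$. The forms
$P_{t,s}$ and their derivatives in $(t,s)$ are uniformly bounded
relative to $P_*$.

\emph{Step 1: coercivity on $\mathcal N$.} The Poincar\'e inequality on
$D$ and $\|u\|_C\asymp\|u_h\|$ show that the nonzero eigenvalues of
$C^{-1}G$ are $\gtrsim1$. If $\bar u$ is the $C$-weighted mean of $u$,
it follows that
\begin{align}\label{poincare}
P_{t,s}[\xi]\gtrsim P_*[(u-\bar u\mathbf 1,\epsilon)] .
\end{align}
By Theorem \ref{thm_equiv} with $X=\{x_1\}$, we have
$|u_1-\bar u|\lesssim\|u-\bar u\mathbf 1\|_Q$. On $\mathcal N$ we also
have $u_1=-\sqrt\kappa\,\epsilon_1$, so $\bar u^2\lesssim P_{t,s}[\xi]$.
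Since $\|\mathbf 1\|_Q^2=|D|$, we obtain $P_{t,s}\gtrsim P_*$ on
$\mathcal N$, uniformly on $\Theta$.

\emph{Step 2: predicting the interpolant.} Let $T$ be a triangle that
contains $x$, so that $T\subset D_4$. Put $\ell(\xi)=u_h(x)$ and
$Z_h(x)=\sum_i\phi_i(x)Z(x_i)$. Let $s_*$ be the norm of the restriction
of $\ell$ to $\mathcal N$. Its square is the kriging variance of $\ell$
under the precision $P_*$, so Theorem \ref{thm_equiv} gives
\begin{align}\label{sstar}
s_*^2\asymp\Var\{Z_h(x)\mid Y\}.
\end{align}
The kriging error under $P_{t,s}$ is the functional $\ell\circ\Pi_{t,s}$,
where $\Pi_{t,s}$ is the $P_{t,s}$-orthogonal projection onto
$\mathcal N$. In $P_*$-orthonormal coordinates adapted to $\mathcal N$
and its complement,
\begin{align*}
\Pi_{t,s}=\big(I,\ P_{\mathcal N\mathcal N}^{-1}P_{\mathcal N\mathcal N^\perp}\big).
\end{align*}
By Step 1, $\ell\circ\Pi_{t,s}$ and its derivatives of order at most two
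in $(t,s)$ have norm $\lesssim s_*$. Each of these functionals is a
linear combination of $\ell$ and the rows of $O$, so it involves only
vertices in $D_4$. Let $\mathcal E(t,s)$ be the value of
$\ell\circ\Pi_{t,s}$ at the true field and the true standardized errors.
By Theorem \ref{thm_equiv}, $\mathcal E$ and the same derivatives have
standard deviation $\lesssim s_*$. On the rectangle $\Theta$,
\begin{align*}
\sup_\Theta|\mathcal E|\lesssim\int_\Theta\big(|\mathcal E|
+|\partial_t\mathcal E|+|\partial_s\mathcal E|
+|\partial_t\partial_s\mathcal E|\big).
\end{align*}
Hence, whatever the estimates,
$E\{\widehat Z(x)-Z_h(x)\}^2\le E\sup_\Theta\mathcal E^2\lesssim s_*^2$.

\emph{Step 3: the interpolation error.} We show that
\begin{align}\label{offgrid}
\Var\{Z(x)-Z_h(x)\}\lesssim\Var\{Z(x)\mid Z(x_i)\text{ for all }i\}
\le\Var\{Z(x)\mid Y\}.
\end{align}
The left side is the supremum of $\{F(x)-F_T(x)\}^2$ over
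$\|(1-\nabla^2)F\|\le1$. The middle term is the supremum of $F(x)^2$
over those $F$ in the same ball that vanish at all vertices. By
\eqref{separation}, there is a smooth $\zeta$ that equals one on $T$,
vanishes at all other vertices and beyond distance $h_T$ from $T$, and
has $|\partial^k\zeta|\lesssim h_T^{-k}$. The function $\zeta(F-F_T)$
vanishes at all vertices and equals $F(x)-F_T(x)$ at $x$. Its $H^2$ norm
is $\lesssim\|\partial^2F\|$ by \eqref{interp}. This proves
\eqref{offgrid}. With \eqref{sstar} and the triangle inequality, it
gives $s_*^2\lesssim\Var\{Z(x)\mid Y\}$. The first assertion now follows
from Step 2 and \eqref{offgrid}.

\emph{Step 4: reported variances.} The estimate of $m$ is
$\widehat m=n^{-1}\min\{P_{t,s}[\xi]:O\xi=Y\}$. By Step 1,
$\widehat s^{\,2}(x)\asymp\widehat m\,s_*^2$, and $Z_h(x)=Z(x)$ at a
vertex. Let $\Sigma_Y$ be the true covariance matrix of $Y$. Theorem
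\ref{thm_equiv}, \eqref{poincare} and $P_{t,s}\lesssim P_*$ give
\begin{align*}
\min_{a\in\R}\,(Y-a\mathbf 1)^T\Sigma_Y^{-1}(Y-a\mathbf 1)
\lesssim n\widehat m\lesssim Y^T\Sigma_Y^{-1}Y .
\end{align*}
The two sides are chi-squared with $n-1$ and $n$ degrees of freedom, and
\eqref{sstar} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_fail}]
Here constants may depend on $\nu$ and $A$. Index the vertices by
$j\in\Z^2$ and put $b_j=(-1)^{j_1+j_2}$. Away from the boundary, $G$ is
the five-point stencil with center $4$. Even vertices belong to eight
triangles and odd vertices to four. So $C=h^2C_1$, where $C_1$ has
entries $4/3$ and $2/3$, and $C_1^{-1}$ has entries $(9-3b_j)/8$. The
fitted precision is proportional to
\begin{align*}
P=\sum_{k=0}^{\nu+1}\binom{\nu+1}{k}(\widehat\alpha h)^{2k}\,
C_1(C_1^{-1}G)^{\nu+1-k}.
\end{align*}
For small $h$, all other vertices that appear in the row of $P$ at $x_0$
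are observed. The prediction error is then $(PZ)_0/P_{00}$, where the
subscript $0$ refers to $x_0$, and $0<P_{00}\lesssim1$.

The terms with $1\le k\le\nu$ annihilate constants, and $Z$ is mean
square differentiable. The term with $k=\nu+1$ is of order $h^{2\nu+2}$.
Together these terms contribute $O(h^3)$ to $(PZ)_0$ in root mean
square, for any $\widehat\alpha\le A$.

Let $a_j$ be the entries of the row at $x_0$ of the remaining term
$(GC_1^{-1})^\nu G$, now indexed by the offset $j$ from $x_0$. They sum
to zero. Applied to $|j|^2$, $G$ gives $-4\cdot\mathbf 1$. Since
$G\mathbf 1=0$ and $Gb=8b$,
\begin{align*}
GC_1^{-1}\mathbf 1=-3b,\qquad GC_1^{-1}b=9b,\qquad\text{so}\qquad
\sum_ja_j|j|^2=\pm12\cdot9^{\nu-1}.
\end{align*}
The stencil is invariant under quarter turns. Therefore
$\sum_ja_je^{ij\cdot\omega}=\mp3\cdot9^{\nu-1}|\omega|^2+O(|\omega|^4)$,
and for a small fixed $c_0>0$,
\begin{align*}
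\Var\Big\{\sum_ja_jZ(x_0+hj)\Big\}\gtrsim
h^4\int_{|\omega|<c_0/h}\frac{|\omega|^4\,d\omega}{(1+|\omega|^2)^{\nu+1}}
\gtrsim\begin{cases}h^4\log(1/h),&\nu=2,\\h^4,&\nu\ge3.\end{cases}
\end{align*}
The same lower bound holds for the mean squared prediction error. On the
other hand, the forward difference of order $\nu+1$ at $x_0$ along an
axis is, up to sign, the error of a linear predictor. Hence
\begin{align*}
\Var\{Z(x_0)\mid Y\}\lesssim
\int_{\R^2}\frac{\min(1,h|\omega|)^{2\nu+2}}{|\omega|^{2\nu+2}}\,d\omega
\lesssim h^{2\nu}.
\end{align*}
Dividing the two bounds proves the theorem.
\end{proof}

\end{document}
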